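\documentclass{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\mainmatter
\title{Faster phylogenetic tree reconstruction with an optimal hashing exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a faster algorithm for recovering a Cavender-Farris phylogeny on $n$ taxa from $O(\log n)$ sites, when branch lengths are discretized and mutation probabilities are at most $p<\frac12-\sqrt{\frac18}$. The runtime exponent of the algorithm of Brown and Truszkowski is $1+10p+O(p^2)$. Ours is arbitrarily close to a value $\lambda\le\min\{1+\frac{3p}{1-5p},(1-2p)^{-2}\}$, which is smaller for every $p$. At $p=0.05$, for instance, the runtime falls from $n^{1.47}$ to about $n^{1.2}$. For $p\le0.11$, we prove that $\lambda$ is exactly the best exponent for finding neighbouring clades by data-independent hashing. One variant of the algorithm needs only $O(n\log n)$ memory, and another uses fast matrix multiplication to run in $O(n^{3/2+\epsilon})$ time all the way to the phase transition.
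\end{abstract}

\section{Introduction}

On very large alignments, comparing every pair of sequences is already too expensive a way to build a phylogeny. Brown and Truszkowski~\cite{BT} showed that this cost can be avoided without giving up provable accuracy. If all branch lengths are multiples of a constant and are bounded by $g<\ln 2/4$, their algorithm recovers the tree from $O(\log n)$ sites in sub-quadratic time. In terms of the mutation probability $p=(1-e^{-2g})/2$, their exponent is $1+10p+O(p^2)$ for short branches, reaches $1.85$ at $p=0.1$, and tends to $2$ at the phase transition.

Under the same assumptions, we recover the tree with high probability in $O(n^{\lambda+\epsilon})$ time, for any $\epsilon>0$, where
\[
\lambda=\frac{2}{1+\rho}\le\min\Big\{1+\frac{3p}{1-5p},\ e^{4g}\Big\}
\]
(Theorem~\ref{main}). Here $\rho$ is the correlation between the posterior mean states of two sibling clades deep in a complete binary tree with branch lengths $g$. We prove a matching lower bound for data-independent hashing of clades whenever $\lambda\le5/3$, which includes all $p\le0.11$ (Theorem~\ref{lower}). A batched form of the algorithm reaches exponent $1+5p+O(p^2)$ with $O(n\log n)$ memory, or exponent $3/2$ for every $g<\ln2/4$ (Theorem~\ref{batched}). Finally, any algorithm with exponent $1+o(p)$ would beat the best bound we know for the light bulb problem (Theorem~\ref{bulb}).

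The improvement has three ingredients. We hash the posterior means of ancestral states, so that an uncertain site counts for little, where a guessed state would often be wrong. We prove a formula for the exact distance between the roots of two reconstructed subtrees that holds however the subtrees overlap. And we use this formula to do without a forest of disjoint subtrees: the algorithm keeps one subtree for each location and orientation in the true tree, and never undoes a join. As a result, it only has to search to distance $2g$, the distance between siblings, where the earlier algorithm searches to distance $3g$.

\section{Related work}

The results we build on come from two areas, phylogenetic reconstruction and similarity search.

\subsection{Phylogenetic algorithms with guarantees}

Erd\H{o}s {\it et al.}~\cite{ESSW} showed that polylogarithmic sequence length suffices for most trees. King {\it et al.}~\cite{King} proved that, on such sequences, methods that only query distances need nearly quadratic time. Mossel~\cite{Mossel} used ancestral sequences to recover balanced trees from $O(\log n)$ sites when $g<\ln2/4$, and showed that this is impossible for larger $g$. Daskalakis, Mossel and Roch~\cite{DMR} handled all trees with discretized branch lengths. We use discretization for the same purpose as they do, to make an error-free run independent of the data.

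Mihaescu, Hill and Rao~\cite{MHR} reduced the runtime to $O(n^3)$. They keep a reconstruction for each direction at a vertex, and show that dependence between recursive majority estimates can bias a distance in only one direction. Our Lemma~\ref{harris} is a version of that inequality for all odd increasing estimates. The observation that one child of a vertex always lies away from a given subtree is used in~\cite{BT} to detect dependence. Lemma~\ref{distance} combines these two ideas.

The closest work, and the fastest published algorithm we know for this setting, is that of Brown and Truszkowski~\cite{BT}, who introduced the hashing of reconstructed sequences. They suggest that better hash functions, or sharper bounds on the reconstruction error, could speed up their algorithm. In Section~\ref{runtime} we show that even both changes together would not reach $\lambda$.

\subsection{Finding correlated vectors}

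Locality-sensitive hashing is due to Indyk and Motwani~\cite{IM}. In the light bulb problem~\cite{LV}, one pair with correlation $c$ is hidden among $n$ random vectors. Dubiner~\cite{Dubiner} finds it with exponent $2/(1+c)$, and spherical hashing~\cite{AINR,AR} gives the same exponent for real vectors. Our lower bound uses Dubiner's bucketing model and the hypercontractive method of~\cite{MNP,ALRW}; what we add is the sharp inequality for clades.

For small $c$, G.~Valiant~\cite{GV} and Karppa, Kaski and Kohonen~\cite{KKK} beat hashing with fast matrix multiplication. We use the latter algorithm as a black box. The matrix multiplication exponent satisfies $\omega<2.372$~\cite{ADVXXZ}, and a recent result gives $\omega\le9/4$~\cite{OpenAI,Pass}.

\section{Preliminaries}

\subsection{Phylogenetic trees}

The phylogeny $T$ is an unrooted tree with $n$ labelled leaves, internal vertices of degree three, and path metric $d$. We are given constants $\Delta>0$ and $g<\ln2/4$ such that every edge length is a positive multiple of $\Delta$ and at most $g$. Put
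\[
\theta=e^{-2g}=1-2p,\qquad \tau=e^{-2\Delta},
\]
so that $2\theta^2>1$. Hidden constants may depend on $g$, $\Delta$ and $\epsilon$. We charge unit cost for an arithmetic operation and for drawing a uniform or Gaussian random number, and we measure memory in stored numbers.

Subdivide the edges into \emph{steps} of length $\Delta$, and call the vertices of the subdivided tree \emph{points}. There are $O(n)$ points, and $O(1)$ of them lie within any constant distance of a given one. A \emph{branch at} a point $a$ is a component of $T-a$. Deleting an edge of $T$ leaves two \emph{clades}, each rooted at an end of that edge.

A site of the Cavender-Farris model gives each point $a$ a state $\sigma_a=\pm1$. The state is uniform at any one point, and it flips independently across each step with probability $(1-\tau)/2$. The input consists of the leaf states at $k$ independent sites.

A function of a site is \emph{odd} if $F(-\sigma)=-F(\sigma)$. In that case, $\E[F\mid\sigma_a]=\E[F\sigma_a]\,\sigma_a$. Suppose that odd functions $F$ and $G$ depend only on the states in sets $S$ and $S'$, and that every path from $S$ to $S'$ visits $a$ and then $b$ (possibly $a=b$). The Markov property gives
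\begin{equation}\label{markov}
\E[FG]=\E[F\sigma_a]\;e^{-2d(a,b)}\;\E[G\sigma_b].
\end{equation}
For increasing functions, one direction of this identity needs no assumption on paths.

\begin{lemma}\label{harris}
If $F$ and $G$ are odd and increasing, then for all points $a$ and $b$,
\[
\E[FG]\ge\E[F\sigma_a]\;e^{-2d(a,b)}\;\E[G\sigma_b].
\]
\end{lemma}
\begin{proof}
Root the tree at $a$. Give every other point an independent label $-1$, $0$ or $1$, with probabilities $\frac{1-\tau}2$, $\tau$ and $\frac{1-\tau}2$. A point copies its parent's state if its label is $0$, and takes its label as its state otherwise. This generates a site, and all states are increasing in $\sigma_a$ and in the labels. Hence $\E[F\sigma_a]\ge0$. Harris' inequality~\cite{Harris} says that increasing functions of independent variables have nonnegative covariance. Applying it conditionally on $\sigma_a$ gives $\E[FG]\ge\E[F\sigma_a]\,\E[G\sigma_a]$. The same argument at $b$, with $\sigma_a$ in place of $F$, gives $\E[G\sigma_a]\ge e^{-2d(a,b)}\E[G\sigma_b]$. \qed
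\end{proof}

\subsection{Locality-sensitive hashing}

We use spherical hashing~\cite{AINR,AR}, and recall its short analysis.

\begin{lemma}\label{hash}
Fix $0<c_2<c_1<1$ and $\gamma>\frac{1-c_1}{1+c_1}\cdot\frac{1+c_2}{1-c_2}$. There is a random hash function on unit vectors in $\mathbb{R}^k$, with keys of length $O(\log n)$, that can be sampled, stored and evaluated at cost $O(k\log^3n)$. Two vectors collide with probability $\Omega(n^{-\gamma})$ if their inner product is at least $c_1$, and with probability at most $1/n$ if it is at most $c_2$.
\end{lemma}
\begin{proof}
Fix a constant $t$, and draw $\lceil\log^2n\rceil$ standard Gaussian vectors $w_i$. Map $v$ to the first $i$ with $\langle w_i,v\rangle\ge t$, or to $0$ if there is none. Let $P(c)$ be the probability that two standard Gaussians with correlation $c$ are both at least $t$. Vectors with inner product $c$ collide with probability $\pi(c)=P(c)/(2P(1)-P(c))$, up to an error that vanishes uniformly as $n\to\infty$.

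By Slepian's inequality, $P$ is increasing, and so is $\pi$. The Gaussian tail estimate $\ln P(c)\sim-t^2/(1+c)$ gives $\ln\pi(c)\sim-\frac{t^2}{2}\cdot\frac{1-c}{1+c}$ as $t\to\infty$, for $0<c<1$. Choose $t$ so that $\ln\pi(c_1)/\ln\pi(c_2)<\gamma$. Then concatenate just enough independent copies to bring the collision probability at $c_2$ and below down to $1/n$. \qed
\end{proof}

\subsection{Ancestral states}

Given a set $S$ of leaves, the \emph{posterior mean} at a point $a$ is the odd function $m=\E[\sigma_a\mid\sigma_S]$. Its \emph{quality} is $Q=\E[m^2]=\E[m\sigma_a]$. If $Y$ is computed from $\sigma_S$ and independent randomness, then $\E[Y\sigma_a]=\E[Ym]$, so by Cauchy-Schwarz,
\begin{equation}\label{cs}
Q\ge\E[Y\sigma_a]^2/\,\E[Y^2].
\end{equation}

Suppose that $S$ is the union of two sets lying in different branches at $a$, which give posterior means $z_1,z_2$ at $a$, of qualities $u,v$. Then
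\begin{equation}\label{combine}
m=\frac{z_1+z_2}{1+z_1z_2},\qquad Q\ge\Phi(u,v):=\frac{u+v-2uv}{1-uv}.
\end{equation}
The first formula is Bayes' rule, as in Felsenstein's algorithm~\cite{Fels}. The second is the linear estimator bound of Evans {\it et al.}~\cite{EKPS}: take $Y=(1-v)z_1+(1-u)z_2$ in (\ref{cs}) and use $\E[z_1z_2]=uv$. The function $\Phi$ increases in both arguments on $[0,1)^2$, because $\frac{\Phi}{1-\Phi}=\frac{u}{1-u}+\frac{v}{1-v}$.

Let $T_h$ be the complete binary tree of height $h$ with all edges of length $g$. Let $x_h$ be the quality at its root, given all its leaves. Each level of a tree can be simulated from the previous one, so by (\ref{cs}), $x_h$ decreases to a limit $x$. We define
\[
\rho=\theta^2x,\qquad \lambda=\frac2{1+\rho}.
\]

\begin{lemma}\label{bounds}
We have $\max\{2\theta^2-1,\ 4-3/\theta\}\le\rho\le2\theta^4/(1+\theta^2)$. Consequently, $\lambda\le\min\{e^{4g},\ 1+\frac{3p}{1-5p}\}$ and $\lambda=1+3p+O(p^2)$.
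\end{lemma}
\begin{proof}
The upper bound on $\rho$ is $\theta^2x_1$. By (\ref{combine}), $x_{h+1}\ge2\theta^2x_h/(1+\theta^2x_h)$. The right side is an increasing function of $x_h$ with fixed point $2-\theta^{-2}\le x_0=1$, so $x\ge2-\theta^{-2}$.

For the remaining bound we may assume $\theta>3/4$. We use the fixed point of Fitch parsimony, which goes back to Steel~\cite{Steel}. Put $s=2-1/\theta$ and $t=\sqrt{s(3s-2)}/\theta$. Then $0<t\le s<1$, since $\theta^2s-(3s-2)=(1-\theta)^2(2\theta+3)/\theta$. At each leaf of $T_h$, let $Y$ be the state times an independent $\{-1,0,1\}$-valued variable with mean $t$ and second moment $s$. At an internal vertex whose children have values $Y_1,Y_2$, let $Y=\operatorname{sign}(Y_1+Y_2)$, where $\operatorname{sign}0=0$. Then
\[
Y=Y_1+Y_2-\tfrac12(Y_1Y_2^2+Y_1^2Y_2),\qquad Y^2=Y_1^2+Y_2^2-\tfrac32Y_1^2Y_2^2+\tfrac12Y_1Y_2.
\]
We claim that, given state $1$ at a vertex, its value has mean $t$ and second moment $s$. By induction, $Y_1$ and $Y_2$ are then independent, with mean $\theta t$ and second moment $s$. So $Y$ has mean $\theta t(2-s)=t$ and second moment $2s-\frac32s^2+\frac12\theta^2t^2=s$. Now (\ref{cs}) gives $\theta^2x_h\ge\theta^2t^2/s=4-3/\theta$.

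The last assertion holds because $4-3/\theta$ and $2\theta^4/(1+\theta^2)$ both equal $1-6p+O(p^2)$. \qed
\end{proof}

\section{The algorithm}

The algorithm builds rooted subtrees of $T$, which we call fragments. It starts from the leaves, joins nearby fragments in every allowed way, and discards a new fragment if it already has one in the same position. Fragments may overlap, and may omit parts of the clades they pass through. Three invariants hold:
\begin{enumerate}
\item Each fragment is a rooted subtree of $T$ whose lengths are known exactly.
\item The fragments that are kept have distinct positions.
\item If two kept fragments have an allowed join, then a fragment in the position of that join is kept at most one iteration later.
\end{enumerate}

\subsection{Fragments}

A \emph{fragment} $A$ has a root point $a$ and a set of leaves $L(A)$. We always use the matching lower-case letter for the root. We say that $A$ \emph{faces} a point $b\ne a$ if the branch at $a$ containing $b$ contains no leaf of $A$.

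Every leaf is a fragment, rooted at itself. Suppose that fragments $A_1$ and $A_2$ face each other's roots, and that $a$ is an interior point of the path from $a_1$ to $a_2$. Their \emph{join} at $a$ is the fragment $A$ with root $a$ and leaves $L(A_1)\cup L(A_2)$. It has \emph{children} $A_1,A_2$ and \emph{arms} $r_i=d(a,a_i)$. Every path from $L(A_i)$ to $a$ visits $a_i$. Hence $L(A_1)$ and $L(A_2)$ lie in two different branches at $a$, those containing $a_1$ and $a_2$.

The \emph{position} of $A$ is its root, together with the set of branches at the root that meet $L(A)$. There are three possible positions at an internal vertex of $T$, and one at any other point. The positions of two fragments determine whether they can be joined, and the positions of their joins. Every clade is a fragment, built with arms at most $g$.

Let $m_A=\E[\sigma_a\mid\sigma_{L(A)}]$, and let $Q_A$ be its quality. The two \emph{halves} of a join are
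\[
z_i=e^{-2r_i}m_{A_i}=\E[\sigma_a\mid\sigma_{L(A_i)}].
\]
Both halves of a leaf are defined to be its state. By (\ref{combine}), we can compute $m_A$ at all $k$ sites from the children in $O(k)$ time. The same formula shows inductively that $m_A$ and its halves are increasing functions.

\begin{lemma}\label{quality}
If all arms used to build $A$ are at most $g$, then $Q_A\ge x$.
\end{lemma}
\begin{proof}
Let $h$ be at least the number of levels of joins in $A$. We claim that from $\sigma_{L(A)}$ and independent randomness, we can generate an array whose law given $\sigma_a$ is that of the leaves of $T_h$ given the root state. For a leaf, simply run the model. For a join, generate the children's arrays for $T_{h-1}$, and multiply the whole $i$th array by an independent sign with mean $e^{-2(g-r_i)}$. By symmetry, this has the effect of lengthening the $i$th arm to $g$. The two arrays are independent given $\sigma_a$, which proves the claim. Now apply (\ref{cs}), with $Y$ the posterior mean computed from the array, to get $Q_A\ge x_h$. \qed
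\end{proof}

\subsection{Distances between overlapping fragments}

Shared ancestry inflates the correlation between two reconstructions. The next lemma removes this effect by taking a minimum.

\begin{lemma}\label{distance}
For any two fragments $A$ and $B$,
\begin{equation}\label{corr}
\frac{\E[m_Am_B]}{\sqrt{Q_AQ_B}}\ge e^{-2d(a,b)}\sqrt{Q_AQ_B}.
\end{equation}
Moreover, if $z$ ranges over the halves of $A$ and $z'$ over the halves of $B$, then
\begin{equation}\label{minformula}
e^{-2d(a,b)}=\min_{z,z'}\frac{\E[zz']}{\E[z^2]\,\E[z'^2]}.
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{harris} gives (\ref{corr}). Since $\E[z\sigma_a]=\E[z^2]$, it also shows that every ratio in (\ref{minformula}) is at least $e^{-2d(a,b)}$. It remains to find one pair of halves to which (\ref{markov}) applies. If $a\ne b$, choose $z$ with no leaves in the branch at $a$ containing $b$, and choose $z'$ symmetrically. If $a=b$ is not a leaf, choose halves in different branches at $a$. If $a=b$ is a leaf, every ratio is $1$. \qed
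\end{proof}

Let $M=\lfloor5g/\Delta\rfloor+1$. The procedure $\mathit{Dist}(A,B)$ evaluates the right side of (\ref{minformula}) with averages over the $k$ sites in place of expectations. It rounds the result to the nearest $\tau^i$ with $0\le i\le M$, and returns $i\Delta$ if $i<M$ and $\infty$ otherwise. We call the answer correct if it is $d(a,b)$ when $d(a,b)\le5g$, and $\infty$ when $d(a,b)>5g$.

Two points $y,y'\ne a$ lie in the same branch at $a$ exactly when $d(y,y')<d(y,a)+d(a,y')$. So $O(1)$ calls to $\mathit{Dist}$, on two fragments and their children, decide whether they face each other's roots and whether they have the same position. We only make these tests when the roots are within $3g$ and the arms are at most $2g$, so the range $5g$ is enough.

\subsection{The full algorithm}

Call a join \emph{allowed} if both its arms are at most $g$, and call two fragments \emph{close} if their roots are within $2g$. The procedure $\mathit{FindClose}(\mathit{New})$ returns all close pairs, among the fragments created so far, that have a member in $\mathit{New}$. We implement it in the next subsection.

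\begin{algorithm}
\caption{JoinFragments($\{\sigma\},g,\Delta$)}
\label{alg}
\begin{algorithmic}
\STATE $\mathit{Kept}\gets\emptyset$; $\mathit{New}\gets$ the leaves, in order of their labels
\WHILE{$\mathit{New}\ne\emptyset$}
\STATE Compute $m_A$ and its halves at all sites, for each $A\in\mathit{New}$.
\STATE $\mathit{Pairs}\gets\mathit{FindClose}(\mathit{New})$
\FOR{each $A\in\mathit{New}$, in order of creation}
\STATE Add $A$ to $\mathit{Kept}$, unless some $B\in\mathit{Kept}$ with $\{A,B\}\in\mathit{Pairs}$ has the same position.
\ENDFOR
\STATE $\mathit{New}\gets$ all allowed joins of those pairs in $\mathit{Pairs}$ whose members are both kept, ordered lexicographically by children and arms
\ENDWHILE
\STATE Group the kept fragments by root. Retain the leaves and the groups of size three.
\STATE Connect two retained groups if a pair of their members was reported close, with the distance as the weight.
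\RETURN a minimum spanning tree of this graph
\end{algorithmic}
\end{algorithm}

The \emph{ideal run} of Algorithm~\ref{alg} is the one in which $\mathit{Dist}$ and $\mathit{FindClose}$ always answer correctly. The fragments it creates depend only on $T$, and not on the sites or on any random choices.

\begin{lemma}\label{ideal}
The ideal run maintains the invariants, creates $O(1)$ fragments rooted at each point, and returns $T$ with its edge lengths.
\end{lemma}
\begin{proof}
Invariant 1 holds because the tests are exact. Invariant 2 holds because fragments with the same root are close. Two kept fragments with an allowed join are also close, so they are joined in the iteration in which the later one is kept. In the next iteration, that join is kept unless its position is already taken. This is Invariant 3.

At most three fragments are kept at each point. A pair of kept fragments is joined in only one iteration, and both lie within constant distance of the root of the join. So $O(1)$ fragments are created at each point, and the loop ends.

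By Invariant 3 and induction on size, the position of every clade is eventually taken. Thus the groups of size three are exactly the internal vertices of $T$. Every edge of $T$ is in the final graph, because its ends are within $g$. Any other edge of that graph is strictly heavier than each edge on the path of $T$ between its ends. So $T$ is the unique minimum spanning tree. \qed
\end{proof}

\subsection{Runtime analysis}\label{runtime}

Hashing is fast only if most pairs of fragments are nearly uncorrelated. Lemma~\ref{decay}, in the Appendix, shows that $\E[m_Am_B]$ tends to $0$ uniformly as $d(a,b)$ grows, even when $A$ and $B$ overlap.

\begin{theorem}\label{main}
For every $\Delta>0$, $g<\ln2/4$ and $\epsilon>0$, there is a constant $C$ such that, from $k=\lceil C\log n\rceil$ sites, $T$ and its edge lengths can be recovered with probability $1-O(1/n)$ in time $O(n^{\lambda+\epsilon})$.
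\end{theorem}
\begin{proof}
Since $\lambda-1=\frac{1-\rho}{1+\rho}$, we can choose $\eta>0$ so that Lemma~\ref{hash} applies with $c_1=\rho-\eta$, $c_2=\eta$ and $\gamma=\lambda-1+\epsilon/2$. Let $v_A$ be the vector of values of $m_A$ at the $k$ sites, scaled to unit length.

The $O(n)$ fragments of the ideal run are fixed by $T$. Their posterior means and halves are bounded by $1$ in absolute value, and their second moments are bounded below by a positive constant, by Lemmas~\ref{bounds} and~\ref{quality}. Let $\mathcal G$ be the event that every product of two of these functions, including squares, has an average over the sites within $\delta$ of its expectation. By Hoeffding's inequality, $\mathcal G$ fails with probability $O(n^2e^{-k\delta^2/2})$. If the constant $\delta$ is small enough, $\mathcal G$ implies the following for the fragments of the ideal run.
\begin{enumerate}
\item[(a)] $\mathit{Dist}$ is correct on every pair, by (\ref{minformula}).
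\item[(b)] Close pairs have $\langle v_A,v_B\rangle\ge\rho-\eta$. Indeed, by Lemma~\ref{quality}, the right side of (\ref{corr}) is at least $\theta^2x=\rho$.
\item[(c)] All but $O(n)$ pairs have $|\langle v_A,v_B\rangle|\le\eta$. Indeed, by Lemma~\ref{decay}, this holds beyond some constant distance, and by Lemma~\ref{ideal}, only $O(n)$ pairs are nearer.
\end{enumerate}
Choose $C$ so that $\mathcal G$ fails with probability $O(1/n)$, and fix sites for which it holds.

We implement $\mathit{FindClose}$ with $\Theta(n^\gamma\log n)$ independent hash tables, which persist between iterations. It inserts each new vector into every table and checks each collision with $\mathit{Dist}$. Consider these hash functions on the vectors of the ideal run, which do not depend on them. By (b), with a suitable constant in the number of tables, a close pair fails to collide with probability at most $n^{-3}$. If no close pair fails, then (a) and induction on the iterations show that the actual run is the ideal run.

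By (c), each table has $O(n)$ collisions in expectation. An insertion or a collision takes polylogarithmic time, and the rest of the algorithm takes $O(n\log n)$ time. To bound the time in the worst case, restart with new hash functions whenever the work exceeds twice the resulting bound on its expectation, and make at most $\lceil\log_2n\rceil$ attempts. The probability that some attempt misses a close pair, or that all attempts are cut short, is $O(1/n)$. The total time is $n^{1+\gamma}\log^{O(1)}n=O(n^{\lambda+\epsilon})$. \qed
\end{proof}

The exponent in~\cite{BT} is $2-c$, where $c=\theta^3(1-2p_{err})^2$ and $p_{err}$ bounds the probability of guessing an ancestral state wrongly. Substituting optimal hash functions would give $2/(1+c)$. On $T_h$, the best guess has correlation $\E|m|\le\sqrt{x_h}$ with the root state, so any valid $p_{err}$ has $c\le\theta^3x<\rho$. Hence $\lambda<2/(1+c)\le2-c$ for every $g$. Table~\ref{tab} gives some values.

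\begin{table}
\caption{Runtime exponents, omitting $\epsilon$. The third column is $2/(1+c)$, with the bound on $p_{err}$ used in~\cite{BT}. The fourth is the upper bound on $\lambda$ from Lemma~\ref{bounds}. Theorem~\ref{batched}(ii) gives $1.5$ in every row.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$p$ & \cite{BT} & \cite{BT}, optimal hashing & Theorem~\ref{main} & Theorem~\ref{batched}(i)\\ \hline
0.01 & 1.10 & 1.05 & 1.032 & 1.052\\
0.02 & 1.19 & 1.11 & 1.067 & 1.106\\
0.05 & 1.47 & 1.30 & 1.200 & 1.284\\
0.075 & 1.67 & 1.50 & 1.360 & 1.452\\
0.10 & 1.85 & 1.74 & 1.563 & 1.634\\ \hline
\end{tabular}
\end{table}

\subsection{Searching in batches}

On an unbalanced tree, Algorithm~\ref{alg} may take $\Omega(n)$ iterations, which is why it stores all its hash tables. With $O(\log n)$ iterations, we could afford to search from scratch each time. We achieve this by allowing an occasional arm of length $2g$, and tracking how far the quality has recovered from it.

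Fix $0<u_*<2-\theta^{-2}$. We have $\Phi(\theta^2u_*,\theta^2u)>u$ for all $u\in[0,u_*]$. This is clear at $u=0$, and otherwise the left side is at least $2\theta^2u/(1+\theta^2u)>u$. By compactness, the sequence
\[
u_0=0,\qquad u_{j+1}=\Phi(\theta^2u_*,\theta^2u_j)
\]
increases until it first satisfies $u_J\ge u_*$, for some constant $J$. Give each fragment a \emph{grade} in $\{1,\dots,J\}$. Leaves have grade $J$, and the allowed joins are now the following, with one fragment created for each rule that applies.
\begin{enumerate}
\item[(R1)] Children of grades $J$ and $j$, with both arms at most $g$, give grade $\min\{j+1,J\}$.
\item[(R2)] Two children of grade $J$, with arms at most $g$ and $2g$, give grade $1$.
\end{enumerate}
Two fragments are now close if they have the same root, or their roots are within $2g$ and one has grade $J$, or their roots are within $3g$ and both have grade $J$. We keep one fragment for each position and grade, stop after $1+J\lfloor\log_2n\rfloor$ iterations, and form the output from the kept fragments of grade $J$.

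\begin{lemma}\label{grades}
The ideal run of the graded algorithm creates $O(1)$ fragments at each point and returns $T$. Every fragment has quality at least $\theta^2u_*$, and for close pairs the right side of (\ref{corr}) is at least $\theta^3u_*$.
\end{lemma}
\begin{proof}
A half with arm at most $g$ has at least $\theta^2$ times the quality of its child. By (\ref{combine}) and induction, a fragment of grade $j$ therefore has quality at least $\min\{u_j,u_*\}\ge u_1=\theta^2u_*$. For the three kinds of close pairs, the right side of (\ref{corr}) is then at least $\theta^2u_*$, $\theta^3u_*$ and $\theta^3u_*$, respectively.

The proof of Lemma~\ref{ideal} carries over, with position and grade in place of position, provided that every clade reaches grade $J$ in time. Here a clade \emph{reaches} grade $j$ when a fragment of grade at least $j$ is kept in its position. We show that clades with fewer than $2^{i+1}$ leaves reach grade $J$ by iteration $1+iJ$. This is clear for $i=0$.

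For $i\ge1$, call a clade small if it has fewer than $2^i$ leaves, and medium if it is not small but has fewer than $2^{i+1}$. By induction, small clades reach grade $J$ by iteration $t=1+(i-1)J$. A medium clade $K$ has a small child $K_1$. If its other child is small too, (R1) gives $K$ grade $J$ by iteration $t+1$. Otherwise, the other child is medium and has a small child $K_2$ of its own. Applying (R2) in the positions of $K_1$ and $K_2$ gives $K$ grade $1$ by iteration $t+1$. Finally, if all medium clades reach grade $j<J$ by iteration $t+j$, then (R1), applied to their children, gives them grade $j+1$ by iteration $t+j+1$. \qed
\end{proof}

\begin{theorem}\label{batched}
With the assumptions and success probability of Theorem~\ref{main}, and from $O(\log n)$ sites, $T$ can be recovered
\begin{enumerate}
\item[(i)] with $O(n\log n)$ memory in time $O(n^{\lambda'+\epsilon})$, where $\lambda'=\frac{2}{1+\theta(2\theta^2-1)}=1+5p+O(p^2)$;
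\item[(ii)] in time $O(n^{\max\{2\omega/3,\,1+2\omega/9\}+\epsilon})$, which is $O(n^{3/2+\epsilon})$ since $\omega\le9/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{grades}, statements (a)--(c) in the proof of Theorem~\ref{main} hold for the graded algorithm, with $\theta^3u_*$ in place of $\rho$.

For (i), take $u_*$ near $2-\theta^{-2}$. In each iteration, build the tables one at a time on all current fragments. Check each collision at once, record only the distinct close pairs, and discard the table. The analysis is as before, with an extra factor $O(\log n)$ in the time.

For (ii), we use the following result~\cite[Corollary 2.6 and Remark 2.9]{KKK}. For all $\alpha\in(0,1)$ and $\epsilon'>0$ there is a $\beta>0$ with this property. Given $N$ vectors in $\{\pm1\}^k$, $k=O(\log N)$, of which $O(N)$ pairs have inner product above $\beta k$ in absolute value, all pairs with inner product at least $\alpha k$ can be listed in time $O(N^{\max\{2\omega/3,1+2\omega/9\}+\epsilon'})$. The failure probability is smaller than any inverse polynomial.

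Round each value of each $m_A$ independently to a sign with that mean. This preserves $\E[m_Am_B]$ for distinct fragments. By Lemma~\ref{grades}, this expectation is at least $2\alpha:=\theta^5u_*^2$ for close pairs. By Lemma~\ref{decay}, it is at most $\beta/2$ in absolute value for all but $O(n)$ pairs. For large $C$, Hoeffding's inequality shows that, with probability $1-O(1/n)$, the rounded vectors of the ideal run meet the promise and all close pairs have inner product at least $\alpha k$. Each of the $O(\log n)$ calls to $\mathit{FindClose}$ runs the cited algorithm, with $\epsilon'=\epsilon/2$, and filters its output with $\mathit{Dist}$. \qed
\end{proof}

\section{Lower bounds}

In this section, $g$ is a multiple of $\Delta$.

\subsection{The hashing exponent is optimal}

Let $T$ consist of two copies of $T_H$ whose roots are joined by an edge of length $g$. For $h<H$, the leaves are divided among $N=n/2^h$ clades that are copies of $T_h$. Suppose that these clades are given to us for free, and that we only need to find which of them are neighbours. The data of a clade $K$ is the array $X_K$ of all its leaf sequences. All these arrays have the same law $\mu$.

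Following Dubiner~\cite{Dubiner}, a \emph{bucketing scheme} is a family of pairs $(U_i,V_i)$ of sets of arrays. It may be random, but must be independent of the data. A clade $K$ is stored in bucket $i$ if $X_K\in U_i$. It looks in bucket $i$ if $X_K\in V_i$, and is then compared with every clade stored there. The \emph{work} $W$ is the expected number of stores, looks and comparisons, summed over the buckets. The sets are arbitrary and membership is free. The model therefore covers any way of reconstructing ancestral sequences from a clade, followed by any data-independent hash functions.

\begin{theorem}\label{lower}
Let $k=n^{o(1)}$, $h\to\infty$ and $h=o(\log n)$. In a bucketing scheme with work $W$, any two given clades are compared with probability at most $W\,n^{-\min\{\lambda,5/3\}+o(1)}$.
\end{theorem}

Hashing the vectors $v_K$ as in Theorem~\ref{main} is a bucketing scheme, and it compares siblings with high probability using work $O(n^{\lambda+\epsilon})$. So $\lambda$ is the exact exponent of this task when $\lambda\le5/3$. By Lemma~\ref{bounds}, that includes all $p\le0.11$. When $\lambda>3/2$, Theorem~\ref{batched}(ii) is faster than every bucketing scheme. The proof rests on a hypercontractive inequality.

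\begin{lemma}\label{twopoint}
Let $2<q\le6$, and let $Z$ be a symmetric random variable with $|Z|\le1$ and $\E[Z^2]\le1/(q-1)$. Then $\E|\alpha+\beta Z|^q\le(\alpha^2+\beta^2)^{q/2}$ for all real $\alpha$ and $\beta$.
\end{lemma}
\begin{proof}
By scaling and continuity, take $\alpha=1$. At $\beta=0$, both sides have value $1$ and derivative $0$. Put $s=(q-2)/2\in(0,2]$. The second derivatives in $\beta$ are $q(q-1)\E[Z^2\psi(\beta Z)]$ and $qR(\beta)$, where
\[
\psi(y)=\frac{|1+y|^{2s}+|1-y|^{2s}}2,\qquad R(y)=(1+y^2)^s\Big(1+\frac{2sy^2}{1+y^2}\Big).
\]
Since $R$ increases with $|y|$, it suffices to show that $\psi\le R$. With $w=2y/(1+y^2)$, we have $\psi(y)=(1+y^2)^s\cdot\frac12[(1+w)^s+(1-w)^s]$. For $s\le1$, the second factor is at most $1$ by concavity. For $1\le s\le2$, it is a convex function of $s$, so it is at most
\[
1+(s-1)w^2\le1+\frac{4(s-1)y^2}{1+y^2}\le1+\frac{2sy^2}{1+y^2},
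\]
as required. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{lower}]
Put $r=\max\{\theta^2x_h,1/5\}$, $q=1+1/r$ and $\nu=2/(1+r)$. Let $m$ be the posterior mean at the root of $T_h$. Given root state $\pm1$, the leaf pattern at one site has density $1\pm m$ with respect to its marginal law. So two clades whose roots are at distance $D\ge2g$ have joint density
\begin{equation}\label{density}
\prod_{j=1}^k\big(1+Z(X^j)Z(X'^j)\big),\qquad Z=e^{-D}m,
\end{equation}
with respect to $\mu\times\mu$. Here $Z$ is symmetric, $|Z|\le1$ and $\E[Z^2]\le r$.

Let $S$ map the function $\alpha+\beta\xi$ of a uniform sign $\xi$ to $\alpha+\beta Z$. By Lemma~\ref{twopoint}, $S$ has norm at most $1$ from $L^2$ to $L^q$. Since $q\ge2$, its tensor power $S_k=S^{\otimes k}$ does too~\cite{Beckner}. The adjoint $S_k^*$ thus has norm at most $1$ from $L^{1+r}$ to $L^2$. The kernel of $S_kS_k^*$ is (\ref{density}), so for distinct clades $K,K'$ and any sets $U,V$,
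\[
\Pr[X_K\in U,\ X_{K'}\in V]=\langle S_k^*\mathbf 1_U,S_k^*\mathbf 1_V\rangle\le(\mu(U)\mu(V))^{1/(1+r)}=(y/N)^\nu,
\]
where $y=N\sqrt{\mu(U)\mu(V)}$.

There are $N^2/2$ ordered pairs of clades on opposite sides of the central edge. For them, $e^{-2D}=n^{-\Omega(1)}$, so (\ref{density}) is at least $1/2$ for large $n$. The work of the bucket $(U,V)$ is therefore at least $2y+y^2/4\ge y^\nu/4$, as $1\le\nu\le2$. Sum over the buckets and the two orders of the pair, and average over the scheme. This shows that $K$ and $K'$ are compared with probability at most $8W/N^\nu$. Finally, $N=n^{1-o(1)}$ and $\nu\to\min\{\lambda,5/3\}$. \qed
\end{proof}

\subsection{General algorithms}

Theorem~\ref{lower} does not apply to algorithms outside its model. For those, we give a reduction. In the light bulb problem with correlation $\theta$, we receive two lists of $N$ uniform vectors in $\{\pm1\}^k$. They are independent, except that one unknown pair, with a member in each list, has correlation $\theta$ in each coordinate. The task is to find that pair.

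\begin{theorem}\label{bulb}
Let $g\ge2\Delta$. Suppose that every phylogeny in our model can be recovered from $O(\log n)$ sites in time $O(n^c)$, with probability at least $2/3$. Then the light bulb problem with correlation $\theta$ and a suitable $k=O(\log N)$ can be solved in time $N^c\log^{O(1)}N$, with probability at least $2/3-o(1)$.
\end{theorem}
\begin{proof}
Take two caterpillars with $O(N\log N)$ leaves and all edges of length $2\Delta$. In each, mark the midpoints of $N$ spine edges, spaced so that consecutive marks have correlation at most $N^{-2}$. Place one list on the marks of each caterpillar. Sample the other states from the model conditioned on the marks, which takes linear time per site.

Let $T$ be the phylogeny obtained by joining the marks of the unknown pair by an edge of length $g$. Given all the marks, the other states of $T$ have exactly the law we sampled from. The marks of $T$ follow a Markov model on a tree with one edge of correlation $\theta$ and $2N-2$ edges of correlation at most $N^{-2}$. Setting these small correlations to $0$ gives the light bulb input, and changes the law of $k$ sites by $O(k/N)$ in total variation. So the algorithm, run on our leaves, returns $T$ with probability at least $2/3-o(1)$. The edge between the caterpillars identifies the pair. \qed
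\end{proof}

For small $p$, the best light bulb exponent we know is Dubiner's $2/(1+\theta)=1+p+O(p^2)$. Unless it can be improved, the best exponent for phylogenetic reconstruction lies between $1+p$ and $1+3p+O(p^2)$.

\section{Conclusions and future work}

We have lowered the exponent of phylogenetic reconstruction from $O(\log n)$ sites for every bound on branch lengths below the phase transition. For $p\le0.11$, no data-independent hashing of clades can lower it further. We have not shown that $\lambda$ is the exact bucketing exponent when it exceeds $5/3$, and for general algorithms the gap between $1+p$ and $1+3p$ remains open.

The results are asymptotic, and we have not implemented the algorithm. As in~\cite{BT}, we assume discretized branch lengths, and the hidden constants grow at least exponentially with $g/\Delta$. A practical version would need to keep fragments at far fewer points.

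\appendix
\section{The effect of overlaps on hash table collisions}

Two fragments with distant roots may share most of their leaves. The following lemma shows that their posterior means are nevertheless almost uncorrelated.

\begin{lemma}\label{decay}
Let $A$ and $B$ be fragments, and suppose that $j=\lfloor d(a,b)/(3\Delta)\rfloor\ge1$. Then $|\E[m_Am_B]|\le(1+2\artanh\tau)\,\tau^j$.
\end{lemma}
\begin{proof}
Let $a=y_0,y_1,\dots,y_D=b$ be the points on the path between the roots. Let $S$ consist of the leaves of $A$ that stay connected to $a$ when the step $y_jy_{j+1}$ is deleted, and put $F=\E[\sigma_a\mid\sigma_S]$. We claim that $|m_A-F|\le\tau^j\artanh\tau$ at every site.

If $A$ is a leaf, then $F=m_A$. Otherwise, root the tree at $a$. For $0\le i\le j$, let $\tanh\Lambda_i$ be the posterior mean at $y_i$ given the leaves of $A$ below it. Define $\Lambda_i'$ in the same way from $S$. These numbers are finite, because $y_i$ is not a leaf. By (\ref{combine}), each of them is a sum of one term for each branch below $y_i$.

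At $y_j$, the two sums differ only by the term for the branch containing $y_{j+1}$, so $|\Lambda_j-\Lambda_j'|\le\artanh\tau$. For $i<j$, we have $\Lambda_i-\Lambda_i'=\phi(\Lambda_{i+1})-\phi(\Lambda_{i+1}')$, where $\phi(t)=\artanh(\tau\tanh t)$. Since
\[
0\le\phi'(t)=\frac{\tau(1-\tanh^2t)}{1-\tau^2\tanh^2t}\le\tau,
\]
we get $|\Lambda_0-\Lambda_0'|\le\tau^j\artanh\tau$. The claim follows because $\tanh$ is $1$-Lipschitz.

Define $G$ from $B$ symmetrically, by deleting the step $y_{D-j-1}y_{D-j}$. All four functions are bounded by $1$ in absolute value, so $|\E[m_Am_B]-\E[FG]|\le2\tau^j\artanh\tau$. Every path from the leaves used by $F$ to those used by $G$ visits $y_j$ and then $y_{D-j}$. By (\ref{markov}), $|\E[FG]|\le\tau^{D-2j}\le\tau^j$. \qed
\end{proof}

\end{document}
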